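# Transductive Active Learning from Non-Gaussian Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

*How quickly does information-based data selection learn its targets from class labels?* Hübotter et al. (2024a) proved that their rule ITL reaches the irreducible uncertainty at rate $\gamma_n/\sqrt n$. Their theorem needs Gaussian noise, under which the queries do not depend on the labels. We remove this assumption. For softmax classification with arbitrary finite target and sample spaces and an invertible kernel matrix, we find the exact order of convergence at every target. It is $1/n$ or $1/\sqrt n$, according to an explicit criterion. When the targets include the sample space, we show for a broad class of log-concave likelihoods that ITL competes with the best adaptive rule for each target. This gives the rate $\gamma_n/n$, with no dependence on the size or conditioning of the pool beyond the kriging weights. For targets outside the pool, a variant of ITL is within a constant factor of the best adaptive rule.

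## 1 Introduction

In transductive active learning, a learner queries a function $f$ in a sample space $\mathcal S$, the pool, in order to predict it on a target space $\mathcal A$. The rule ITL of Hübotter et al. (2024a) picks the query that is most informative about $f_{\mathcal A}$. Their main theorem assumes a Gaussian process (GP) prior, Gaussian noise and $\mathcal S\subseteq\mathcal A$. It states that

$$\sigma_n^2(x)\le \eta_{\mathcal S}^2(x)+C\gamma_n/\sqrt n .\tag{1}$$

Here $\sigma_n^2$ is the posterior variance, $\eta_{\mathcal S}^2$ is the variance given $f_{\mathcal S}$, and $\gamma_n$ is the maximum information gain. The constant depends on $|\mathcal S|$ and on the least eigenvalue of the kernel matrix. A later version replaces $\mathcal S\subseteq\mathcal A$ by a submodularity assumption (Hübotter et al., 2024b).

**Learning from labels.** The application behind ITL is classification with $\mathcal A\cap\mathcal S=\emptyset$, where (1) does not describe the exact posterior. That posterior is not Gaussian, the queries depend on past labels, and a label can increase the variance. Moreover, a label reveals only a nonlinear function of the logits. A logit that is correlated with a target therefore need not give an informative label, and a greedy rule could conceivably stall.

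**Contributions.**

- For softmax labels, we prove upper and lower bounds of matching order in $n$. They hold for arbitrary $\mathcal A$ and $\mathcal S$ and for every label sequence (Theorem 3.1). An error bound for a fixed ground truth follows (Theorem 3.2).
- For $\mathcal S\subseteq\mathcal A$ and log-concave likelihoods, we compare ITL with every adaptive rule (Theorem 4.3). For Gaussian noise, Laplace noise and class labels alike, this improves (1) to $\gamma_n/n$ (Corollary 4.5).
- For targets outside the pool, we prove optimality up to a constant factor, without log-concavity (Theorem 4.6).

## 2 Preliminaries

The sets $\mathcal A$ and $\mathcal S$ are finite. The function $f$ takes values in $\mathbb R^q$. Its coordinates are independent GPs with known means and a common kernel $k$. A query at $s\in\mathcal S$ returns a label $y_s$ with density $p_s(\cdot\mid f_s)$. Queries may be repeated, and labels are independent given $f$.

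A subscript $n$ on $\mathbb E$, $\mathrm{Var}$ or the mutual information $\mathrm I$ refers to the exact posterior given the realized data $\mathcal D_n$. The variance of a vector is the trace of its covariance. With ties broken in a fixed order, ITL selects

$$x_{n+1}\in\arg\max_{s\in\mathcal S}G_n(s),\qquad G_n(s)=\mathrm I_n(f_{\mathcal A};y_s).\tag{ITL}$$

**Reducible uncertainty.** Write
$$g_x=\mathbb E[f_x\mid f_{\mathcal S}]=\text{const}+\sum_s w^x_sf_s,$$
where $w^x$ are the kriging weights. The residual $f_x-g_x$ is independent of $f_{\mathcal S}$ and of all labels. Hence

$$\sigma_n^2(x):=\mathrm{Var}_n(f_x)=\underbrace{\eta_{\mathcal S}^2(x)}_{\text{irreducible}}+\underbrace{r_n(x)}_{\text{reducible}},\qquad r_n(x)=\mathrm{Var}_n(g_x).$$

The expectation $R_n(x)=\mathbb E\,r_n(x)$ is nonincreasing in $n$. We denote by $\mathrm{OPT}_n(x)$ its infimum over all adaptive, possibly randomized rules, including those tailored to $x$.

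**Information capacity.** Given noise levels $\rho(s)>0$, let $\gamma_n$ be the largest information about a scalar GP with kernel $k$ that $n$ observations in $\mathcal S$ provide under Gaussian noise of variance $\rho^2(s)$. This is the quantity in (1).

## 3 Main Results on Classification

Let $e_0,\dots,e_q\in\mathbb R^q$ be affinely independent, with $|e_y|\le1$. *Softmax labels* have the law

$$p(y\mid u)=\exp(\langle e_y,u\rangle-a(u)),\qquad a(u)=\log\sum_y e^{\langle e_y,u\rangle}.$$

This covers logistic classification. It also covers the usual model with $q+1$ independent GP logits, after projecting out their common shift.

### 3.1 Gaussian Process Setting

Call a target $x$ *crowded out* if $\mathcal A\cap\mathcal S\ne\emptyset$ and $w_s^x\neq0$ for some $s\in\mathcal S\setminus\mathcal A$. Define

$$\epsilon_n(x)=\begin{cases}1/\sqrt n&\text{if $x$ is crowded out,}\\ 1/n&\text{otherwise,}\end{cases}\qquad \kappa_n=\max_{t\le n}\mathbb E_t\Big[\max_{s,y}\frac1{p(y\mid f_s)}\Big].$$

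**Theorem 3.1 (Exact order of convergence of ITL).** *Assume softmax labels and an invertible kernel matrix on $\mathcal A\cup\mathcal S$. Let $x\in\mathcal A$ with $w^x\ne0$. There are $c,C>0$, depending only on $\mathcal A$, $\mathcal S$, $k$ and the $e_y$, such that for every label sequence and every $n\ge1$,*

$$c\,\kappa_n^{-2}\,\epsilon_n(x)\;\le\;\sigma_n^2(x)-\eta_{\mathcal S}^2(x)\;\le\;C\,\kappa_n^{5}\,\epsilon_n(x).$$

*If the labels follow the model, then $\sup_n\kappa_n$ has finite moments of all orders. Thus $r_n(x)=\Theta(\epsilon_n(x))$ almost surely and in expectation.*

If $w^x=0$, then $r_n(x)=0$. Otherwise the rate is $1/n$ whenever $\mathcal S\subseteq\mathcal A$, $\mathcal A\subseteq\mathcal S$ or $\mathcal A\cap\mathcal S=\emptyset$, and no rule is faster (Lemma B.1). The slow case arises because targets inside the pool attract all but $O(\sqrt n)$ of the queries. The proof is in Appendix B.1. Its main step, Lemma B.3, rules out stalling.

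### 3.2 Agnostic Setting

Now fix a function $f^\star$ whose coordinates lie in the reproducing kernel Hilbert space of $k$. Let $\|f^\star\|_k^2$ be the sum of their squared norms. Labels are drawn from $p(\cdot\mid f^\star(s))$, and the learner uses the GP prior with mean zero. Put $\mu_n(x)=\mathbb E_nf_x$.

**Theorem 3.2 (Generalization error of ITL).** *With the kernel and target as in Theorem 3.1, almost surely $\sup_n\kappa_n<\infty$ and*

$$|f^\star(x)-\mu_n(x)|\le\underbrace{\|f^\star\|_k\,\eta_{\mathcal S}(x)}_{\text{irreducible}}+\underbrace{O\Big(\sqrt{\epsilon_n(x)\log\log n}\Big)}_{\text{reducible}} .$$

The implied constant is random. In the corresponding bound of Hübotter et al. (2024a), the factor multiplying $\eta_{\mathcal S}(x)$ grows with $n$. The proof is in Appendix B.2.

## 4 Large Pools and General Likelihoods

The constants above depend on the pool, as does the constant in (1). We now remove this dependence and allow singular kernel matrices.

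**Assumption 4.1 (Smooth likelihood).** For all $s,u,v$,
$$\mathrm{KL}(p_s(\cdot\mid u)\,\|\,p_s(\cdot\mid v))\le|u-v|^2/(2\rho^2(s)).$$

This holds for Gaussian noise of variance $\rho^2$, for Laplace noise of scale $\rho$, and for softmax labels with $\rho=1$. By data processing, it also holds for probit, ordinal probit and censored Gaussian observations. All these likelihoods are log-concave in $u$.

**Assumption 4.2 (Unbiased statistics).** For each $s$ and $j\ge1$ there is a statistic $T_{s,j}\in\mathbb R^q$ of $j$ labels at $s$, such that $\sum_j\mathbb E[T_{s,j}\mid f_s]=f_s$ and $\|T_{s,j}\|_{L^4}\le\Lambda j^{-3}$ under the prior.

For centered additive noise with a finite fourth moment, take $T_{s,1}=y_s$ and all other statistics zero. Softmax labels also qualify, with $\Lambda$ independent of the pool (Lemma B.6).

In this section, $c$ and $C$ depend only on $q$, $\Lambda$, $\min_s\rho(s)$ and $\max_xk(x,x)$.

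**Undirected learning.** The next theorem needs no lower bound on the curvature of the likelihood.

**Theorem 4.3 (ITL competes with every adaptive rule).** *Let $\mathcal S\subseteq\mathcal A$, let Assumption 4.1 hold, and let each $p_s(y\mid u)$ be log-concave in $u$. There is an absolute constant $C_0$ such that for all $x\in\mathcal A$, $t,m\ge0$ and $\ell\ge1$,*

$$R_{t+\ell}(x)\le\mathrm{OPT}_m(x)+\theta\,R_t(x),\qquad\theta=C_0\sqrt{q\,m\gamma_\ell/\ell}.$$

*In particular, if $\theta<1$, then $R_{j\ell}(x)\le \mathrm{OPT}_m(x)/(1-\theta)+\theta^jR_0(x)$ for all $j$.*

To obtain explicit rates, define

$$\Phi_x(n)=\min_{w\in\mathbb R^{\mathcal S}}\Big\{\mathrm{Var}\Big(g_x-\sum_sw_sf_s\Big)+\frac{\|w\|_1^2}{n}\Big\}\le\frac{\|w^x\|_1^2}{n}.$$

**Proposition 4.4 (The best achievable uncertainty).** *For $n\ge1$, Assumption 4.1 implies $\mathrm{OPT}_n(x)\ge c\,\Phi_x(n)$, and Assumption 4.2 implies $\mathrm{OPT}_n(x)\le C\,\Phi_x(n)$.*

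**Corollary 4.5.** *Under Assumption 4.2 and the hypotheses of Theorem 4.3,*

$$\mathbb E\,\sigma_n^2(x)\le\eta_{\mathcal S}^2(x)+C(1+\gamma_n)\Phi_x(n)\le\eta_{\mathcal S}^2(x)+C\|w^x\|_1^2\,\frac{1+\gamma_n}{n}.$$

Under Gaussian noise, $\sigma_n^2$ is deterministic, so this strengthens (1). By Proposition 4.4, ITL is within a factor $C(1+\gamma_n)$ of $\mathrm{OPT}_n(x)$ at all targets at once.

This factor is necessary up to a logarithm. Take $N\le n$ independent points with unit prior variance and unit Gaussian noise. Every rule has $R_n(x)\ge1/(1+n/N)$ at some point, while $\mathrm{OPT}_n(x)=1/(1+n)$. The ratio is at least $N/2$, and $\gamma_n\le\frac N2\log(1+n/N)$.

**Directed learning.** Following the KG(\*) rule of Frazier and Powell (2010), we let the learner repeat a query. Having seen $t$ labels, ITL\* chooses $s\in\mathcal S$ and $1\le b\le t+1$ to maximize $\mathrm I_t(f_{\mathcal A};y_s^{1:b})/b$, and then collects these $b$ labels. If $\mathcal S\subseteq\mathcal A$, then $b=1$ is always optimal, which recovers ITL.

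**Theorem 4.6 (Optimality for targets outside the pool).** *Let Assumption 4.2 hold, and let the covariance of $f_{\mathcal A}$ given $f_{\mathcal S}$ have least eigenvalue $\lambda>0$. Then for all $n\ge1$, the rule $\mathrm{ITL}^\ast$ satisfies*

$$\max_{x\in\mathcal A}R_n(x)\le C\,(1+|\mathcal A|/\lambda)\,\max_{x\in\mathcal A}\Phi_x(n).$$

*If $T_{s,j}=0$ for $j\ge2$, as for additive noise, then ITL itself satisfies this bound.*

Under Assumption 4.1, no adaptive rule improves on this by more than a factor $C(1+|\mathcal A|/\lambda)$. The proofs for this section are in Appendices B.3–B.5.

## 5 Related Work

**Transductive active learning.** Information criteria aimed at prediction targets go back to MacKay (1992). The closest guarantees are those of Hübotter et al. (2024a,b). Hübotter et al. (2025) treat categorical feedback, but select data with a Gaussian surrogate variance that ignores the labels. They obtain the rate $\log n/\sqrt n$ for this surrogate. Gao et al. (2026) apply the transductive bound to causal design under weak submodularity. Mussmann (2026) proves a tight approximation ratio for greedy variance reduction in Gaussian linear regression, where adaptivity plays no role.

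**Information maximization beyond Gaussian noise.** For $\mathcal S\subseteq\mathcal A$, ITL coincides with BALD (Houlsby et al., 2011). Paninski (2005) and Kujala (2016) develop the asymptotic theory of this undirected rule in parametric models. Chen et al. (2015) compare it with adaptive rules on finite hypothesis classes. We know of no earlier rate for directed information maximization with an exact classification posterior.

**Techniques.** The vector field in Lemma B.3 is a Stein kernel in the spirit of Helffer and Sjöstrand (1994), constructed by duality as in Courtade et al. (2019). Theorem 4.3 adds a restart argument to the comparison with an auxiliary design used by Hübotter et al. (2024a). Lemma B.4 is related to the information bounds of Seeger et al. (2008). Lemma B.5 includes a short proof of a known Hellinger chain inequality (Jayram, 2009; Foster et al., 2024). We also use inverse binomial sampling (DeGroot, 1959), multilevel estimation (Giles, 2008) and the argument of Van Trees (1968). Functionals like $\Phi_x$ are standard in greedy approximation (Barron et al., 2008).

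## 6 Limitations

**Exact inference.** All results concern the exact posterior and independent repeated labels. We do not analyze approximate inference.

**Scope.** Theorem 3.1 uses the canonical link and does not cover probit labels. With class labels and $\mathcal A\cap\mathcal S=\emptyset$, we obtain constants independent of the pool only for ITL\*.

## 7 Conclusion and Future Work

ITL does not need Gaussian noise to reach the irreducible uncertainty, and for classification its order of convergence can be read off from the kriging weights. It remains open whether Theorem 4.6 holds for unmodified ITL with class labels.

# Appendices

## A Background

We use four standard facts.

**(F1)** (Brascamp and Lieb, 1976.) Under a density proportional to $e^{-U}$, with $U$ smooth and $\nabla^2U\succ0$,
$$\mathrm{Var}(h)\le\mathbb E\langle\nabla h,(\nabla^2U)^{-1}\nabla h\rangle.$$
Also, reweighting a Gaussian law by any log-concave function does not increase its covariance matrix.

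**(F2)** If $\nabla^2U$ is bounded above and below by positive constants, integration by parts gives $\mathbb E[h\nabla U]=\mathbb E\nabla h$ for smooth Lipschitz $h$. Hence $\mathbb E\nabla U=0$ and $\mathrm{Cov}(\nabla U)=\mathbb E\nabla^2U$. By Cauchy–Schwarz, the law has covariance at least $(\mathbb E\nabla^2U)^{-1}$.

**(F3)** (Borell, 1974.) Affine images of log-concave laws are log-concave. Every log-concave vector $Z$ satisfies $\mathbb E|Z|^4\le C(\mathbb E|Z|^2)^2$ with an absolute constant.

**(F4)** The Hellinger distance $d_H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ satisfies $d_H^2\le\mathrm{KL}$. By Cauchy–Schwarz,
$$|\mathbb E_P\psi-\mathbb E_Q\psi|\le d_H(P,Q)\big(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(Q)}\big).$$

## B Proofs

### B.1 Proof of Theorem 3.1

We first express variances and information gains through the query counts. We then show that remaining reducible variance forces some label to be informative.

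Fix $t\le n$ and write $\kappa=\kappa_n\ge1$. In the three lemmas, all moments refer to the posterior at time $t$. Let $N_s=N_s(t)$ count the queries at $s$. Let $\bar e_s$ be the average of $e_y$ over their labels, or zero if there are none.

Put $J=K_{\mathcal S}^{-1}\otimes I_q$, where $K_{\mathcal S}$ is the kernel matrix of the pool. The posterior of $F=f_{\mathcal S}$ has density proportional to $e^{-U}$, where, with prior mean $F_0$,

$$U(F)=\tfrac12\langle F-F_0,J(F-F_0)\rangle+\sum_sN_s\big(a(f_s)-\langle\bar e_s,f_s\rangle\big).$$

Thus $\nabla^2U=J+\mathrm{diag}(N_sH_s)$ with $H_s=\nabla^2a(f_s)$. Given $f_s$, the vector $e_{y_s}$ has mean $\nabla a(f_s)$ and covariance $H_s$. Affine independence gives $c\min_yp(y\mid f_s)\,I\preceq H_s\preceq I$. With Jensen's inequality, this yields

$$\mathbb E[H_s^{-1}]\preceq C\kappa I,\qquad\mathbb E[H_s]\succeq (c/\kappa)I.\tag{2}$$

**Lemma B.1 (Variance and counts).** *Let $Q_t(x)=\sum_s(w_s^x)^2/(1+N_s)$. For any queries and any $x\in\mathcal A\cup\mathcal S$,*
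$$c\,Q_t(x)\le r_t(x)\le C\kappa\,Q_t(x).$$
*In particular, $\mathrm{Var}(f_s)\le C\kappa/(1+N_s)$.*

*Proof.* We have
$$c\,\mathrm{diag}((1+N_s)H_s)\preceq\nabla^2U\preceq C\,\mathrm{diag}((1+N_s)I).$$
Use (F1) and (2) for the upper bound, and (F2) for the lower bound. ∎

**Lemma B.2 (Information and counts).** *If $s\in\mathcal S\cap\mathcal A$, then*
$$c\kappa^{-2}/(1+N_s)\le G_t(s)\le C\kappa^2/(1+N_s).$$
*If $s\in\mathcal S\setminus\mathcal A$, then $G_t(s)\le C\kappa/(1+N_s)^2$.*

*Proof.* Let $M_s=\mathbb E[\nabla a(f_s)\mid f_{\mathcal A}]$. We claim that

$$\tfrac12\mathrm{Var}(M_s)\le G_t(s)\le C\kappa\,\mathrm{Var}(M_s).\tag{3}$$

Let $\pi$ be the law of $y_s$ given $f_{\mathcal A}$, and let $\bar\pi=\mathbb E\pi$. Then $G_t(s)=\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)$ and $M_s-\mathbb EM_s=\sum_y(\pi_y-\bar\pi_y)e_y$. Pinsker's inequality gives the left side of (3). The right side follows from $\mathrm{KL}(\pi\|\bar\pi)\le\sum_y(\pi_y-\bar\pi_y)^2/\bar\pi_y$, from $1/\bar\pi_y\le\kappa$, and from affine independence.

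Suppose $s\in\mathcal A$. Then $M_s=\nabla a(f_s)$ is a 1-Lipschitz function of $f_s$, so Lemma B.1 gives the upper bound. For the lower bound,

$$c/\kappa\overset{(i)}{\le}\mathrm{tr}\,\mathbb EH_s\overset{(ii)}{=}\mathrm{tr}\,\mathrm{Cov}(M_s,\nabla_sU)\overset{(iii)}{\le}\sqrt{C(1+N_s)\,\mathrm{Var}(M_s)},$$

where (i) is (2), (ii) is (F2), and (iii) uses Cauchy–Schwarz and $\mathrm{Cov}(\nabla U)=\mathbb E\nabla^2U$.

Suppose $s\notin\mathcal A$. The negative log posterior density of $f_{\mathcal A\cup\mathcal S}$ has gradient $L_s+N_s(\nabla a(f_s)-\bar e_s)$ in $f_s$. Here $L_s$ is an affine function whose linear part depends only on the kernel matrix. As $s\notin\mathcal A$, this gradient has conditional mean zero given $f_{\mathcal A}$. Hence
$$N_s(M_s-\bar e_s)=-\mathbb E[L_s\mid f_{\mathcal A}].$$
By (F1), $N_s^2\,\mathrm{Var}(M_s)\le\mathrm{Var}(L_s)\le C$. Also $\mathrm{Var}(M_s)\le1$. Now apply (3). ∎

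**Lemma B.3 (Some label is informative).** *For every $x\in\mathcal A$, we have $r_t(x)\le C\kappa^3\max_s\sqrt{G_t(s)}$.*

*Proof.* It suffices to treat one coordinate $g=\text{const}+\langle\omega,F\rangle$ of $g_x$. Put

$$r=\mathrm{Var}(g),\qquad v=\mathrm{Cov}(F,g),\qquad z_s=\mathrm{Cov}(\nabla a(f_s),g),\qquad\bar z=\max_s|z_s|.$$

By (F1), $|v|\le C$ and $\bar z\le C$. Since $f_x-g_x$ is independent of $F$, the vector $z_s$ is also the covariance of $M_s$ with a coordinate of $f_x$. So (3) gives $|z_s|\le C\sqrt{G_t(s)}$. It remains to prove $r\le C\kappa^3\bar z$.

*Step 1: an identity.* By (F2), $\omega=\mathrm{Cov}(\nabla U,g)=Jv+(N_sz_s)_s$. Since $r=\langle\omega,v\rangle$, we obtain

$$N_s|z_s|\le C,\qquad r=\langle v,Jv\rangle+\mathcal E,\qquad\text{where }\mathcal E=\sum_sN_s\langle z_s,v_s\rangle.\tag{4}$$

*Step 2: a vector field.* By (F1), every smooth Lipschitz $h$ satisfies
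$$\mathrm{Cov}(g,h)^2\le r\,\mathbb E\langle\nabla h,(\nabla^2U)^{-1}\nabla h\rangle.$$
Thus $\nabla h\mapsto\mathrm{Cov}(g,h)$ is a linear functional of norm at most $\sqrt r$ in this weighted $L^2$ space. The Riesz representation theorem gives a vector field $V=V(F)$ with

$$\mathrm{Cov}(g,h)=\mathbb E\langle V,\nabla h\rangle\quad\text{for all such }h,\qquad\mathbb E\langle V,\nabla^2U\,V\rangle\le r.$$

Taking for $h$ the coordinates of $F$ and of $\nabla a(f_s)$ yields $v=\mathbb EV$ and $z_s=\mathbb E[H_sV_s]$. Subtract $\langle v,Jv\rangle$ from the last inequality and use (4). This gives

$$\mathbb E\langle V-v,J(V-v)\rangle+\sum_sN_s\,\mathbb E\langle V_s,H_sV_s\rangle\le\mathcal E.\tag{5}$$

*Step 3: the field is nearly constant.* We have

$$2\mathcal E\overset{(i)}{\le}\sum_sN_s\,\mathbb E\big[\langle V_s,H_sV_s\rangle+\langle z_s,H_s^{-1}z_s\rangle\big]\overset{(ii)}{\le}\mathcal E+C\kappa\sum_sN_s|z_s|^2\overset{(iii)}{\le}\mathcal E+C\kappa\bar z,$$

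where (i) is Young's inequality, (ii) uses (5) and (2), and (iii) uses (4). Therefore $\mathcal E\le C\kappa\bar z$. By (5), also $\mathbb E|V-v|^2\le C\kappa\bar z$.

*Step 4: conclusion.* From $(\mathbb EH_s)v_s=z_s-\mathbb E[H_s(V_s-v_s)]$ and (2),
$$|v_s|^2\le C\kappa^2(\bar z^2+\kappa\bar z)\le C\kappa^3\bar z.$$
Inserting this and the bound on $\mathcal E$ into (4) gives $r\le C\kappa^3\bar z$. ∎

*Proof of Theorem 3.1.* Some point $s^\ast$ is queried at least $n/|\mathcal S|$ times in the first $n$ rounds. Let the last of these queries be in round $t+1$. Then $1+N_{s^\ast}(t)\ge n/|\mathcal S|$, and $s^\ast$ maximizes $G_t$. By Lemma B.2,

$$\max_sG_t(s)\le C\kappa^2/n,\qquad\text{and}\qquad\max_sG_t(s)\le C\kappa/n^2\ \text{ if }\mathcal A\cap\mathcal S=\emptyset.$$

Since $Q_n(x)\le Q_t(x)$, Lemma B.1 gives $r_n(x)\le C\kappa\,r_t(x)$. Lemma B.3 now yields $r_n(x)\le C\kappa^5/\sqrt n$ in general, and $r_n(x)\le C\kappa^5/n$ if $\mathcal A\cap\mathcal S=\emptyset$.

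In the remaining case of the upper bound, $w^x$ is supported on $\mathcal A\cap\mathcal S$. For $s$ in this set, Lemma B.2 gives
$$1/(1+N_s(n))\le C\kappa^2G_t(s)\le C\kappa^4/n.$$
Lemma B.1 then gives $r_n(x)\le C\kappa^5/n$.

For the lower bound, Lemma B.1 always gives $r_n(x)\ge c/n$. If $x$ is crowded out, choose $s'\in\mathcal A\cap\mathcal S$ and $s\in\mathcal S\setminus\mathcal A$ with $w_s^x\ne0$. If $s$ has been queried, let $t+1\le n$ be the last such round. Then
$$c\kappa^{-2}/n\le G_t(s')\le G_t(s)\le C\kappa/N_s(n)^2.$$
So in any case $N_s(n)\le C\kappa^{3/2}\sqrt n$, and Lemma B.1 gives $r_n(x)\ge c\kappa^{-2}/\sqrt n$.

Finally, $1/p(y\mid u)\le(q+1)e^{2|u|}$, which has all moments under the prior. When labels follow the model, Doob's maximal inequality transfers this to $\sup_n\kappa_n$. ∎

### B.2 Proof of Theorem 3.2

Draw an infinite i.i.d. label sequence at each point in advance. Fix an outcome on which all these sequences obey the law of the iterated logarithm. Constants in this proof may depend on the outcome. For $N_s\ge1$ and $n\ge3$,

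$$|\bar e_s-\nabla a(f^\star(s))|\le C\sqrt{\log\log n/N_s}.\tag{6}$$

The map $\nabla a$ is a diffeomorphism onto the interior of the simplex spanned by the $e_y$. So there is $N_0$ such that, whenever $N_s>N_0$, we have $\bar e_s=\nabla a(u_s)$ with $|u_s-f^\star(s)|\le1$. If $N_s\le N_0$, put $u_s=f^\star(s)$. Then $|u|$ and $|\nabla U(u)|$ are bounded uniformly in $n$. By (F2) and strong convexity,

$$q|\mathcal S|=\mathbb E_n\langle\nabla U(F),F-u\rangle\ge c\,\mathbb E_n|F-u|^2-C\,\mathbb E_n|F-u|.$$

Hence $\mathbb E_nF$ is bounded. Applying (F1) to linear tilts of the posterior gives $\log\mathbb E_ne^{\langle\xi,F-\mathbb E_nF\rangle}\le C|\xi|^2$ for all $\xi$. Thus $\sup_n\kappa_n<\infty$.

Next, $\mathbb E_n\nabla U=0$ gives $N_s|\mathbb E_n\nabla a(f_s)-\bar e_s|\le C$. Lemma B.1 gives
$$|\nabla a(\mu_n(s))-\mathbb E_n\nabla a(f_s)|\le C/\sqrt{1+N_s}.$$
The function $a$ is strongly convex on bounded sets. Together with (6), these bounds therefore imply
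$$|\mu_n(s)-f^\star(s)|\le C\sqrt{\log\log n/(1+N_s)}.$$

Now $\mu_n(x)=\sum_sw_s^x\mu_n(s)$. The reproducing property gives $|f^\star(x)-\sum_sw_s^xf^\star(s)|\le\|f^\star\|_k\,\eta_{\mathcal S}(x)$. The remaining error is at most $C\sqrt{Q_n(x)\log\log n}$. Finally, $Q_n(x)\le C\epsilon_n(x)$ by Lemma B.1 and Theorem 3.1. ∎

### B.3 Proof of Theorem 4.3

Since $\mathcal S\subseteq\mathcal A$, we have $G_i(s)=\mathrm I_i(f_{\mathcal S};y_s)$. Write $\Gamma_i=\max_sG_i(s)$.

**Lemma B.4 (Capacity after any history).** *We have $\sum_{i=t}^{t+\ell-1}\mathbb E_t\Gamma_i\le2q\gamma_\ell$.*

*Proof.* By the chain rule, the sum equals $\mathrm I_t(f_{\mathcal S};\mathcal D_{t+\ell})$. Just before each label $y_i$ with $t<i\le t+\ell$, insert an auxiliary observation $W_i=f_{x_i}+\rho(x_i)Z_i$. The $Z_i$ are independent standard Gaussian vectors, and the rule does not see $W_i$. Including these observations can only increase the information.

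Let $v_i\rho^2(x_i)$ be the variance at $x_i$ of the scalar prior GP given Gaussian observations at $x_{t+1},\dots,x_{i-1}$. Every posterior in the enlarged experiment is the Gaussian posterior from the auxiliary observations, reweighted by a log-concave function. By (F1), the covariance of $f_{x_i}/\rho(x_i)$ is thus at most $v_iI$ before $W_i$ is seen, and at most $\frac{v_i}{1+v_i}I$ afterwards.

Hence $W_i$ contributes information at most $\frac q2\log(1+v_i)$. The contribution of $y_i$ is at most the expected divergence of its law from the law at the posterior mean. By Assumption 4.1, this is at most
$$\frac q2\,\frac{v_i}{1+v_i}\le\frac q2\log(1+v_i).$$
On every path, $\frac12\sum_i\log(1+v_i)\le\gamma_\ell$. ∎

**Lemma B.5 (Adaptive rules gain little).** *Let $f_{\mathcal S}$ have any law with $\max_s\mathrm I(f_{\mathcal S};y_s)\le\Gamma$. Let $Y$ be the transcript of an adaptive rule with $m$ queries, including its random seed. Then every function $g$ of $f_{\mathcal S}$ satisfies*
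$$\mathrm{Var}(\mathbb E[g\mid Y])\le4\sqrt{10m\Gamma}\,\|g-\mathbb Eg\|_{L^4}^2 .$$

*Proof.* Let $P$ be the law of $(f_{\mathcal S},Y)$. Let $Q$ be the law obtained when each query at $s$ is instead answered by a fresh draw from $\bar p_s=\mathbb E\,p_s(\cdot\mid f_s)$. Under $Q$, the transcript is independent of $f_{\mathcal S}$. So the variables
$$h_i=d_H^2\big(p_{x_i}(\cdot\mid f_{x_i}),\bar p_{x_i}\big)$$
satisfy $\mathbb E_Qh_i\le\Gamma$.

Let $L_i$ be the likelihood ratio of $P$ to $Q$ after $i$ labels. It is a $Q$-martingale. Given $f_{\mathcal S}$ and the past, $\sqrt{L_i}$ has mean $\sqrt{L_{i-1}}(1-h_i/2)$. Let $\tau$ be the first $i$ with $L_i\ge4$, or $m$ if there is none. Then

$$\mathbb E_Q(\sqrt{L_\tau}-1)^2=2\big(1-\mathbb E_Q\sqrt{L_\tau}\big)=\mathbb E_Q\sum_{i\le\tau}\sqrt{L_{i-1}}\,h_i\le2m\Gamma.$$

If $L_\tau\ge4$, the conditional mean of $(\sqrt{L_m}-1)^2$ at time $\tau$ is at most $L_\tau+1\le5(\sqrt{L_\tau}-1)^2$. Otherwise $\tau=m$. Therefore $d_H^2(P,Q)\le10m\Gamma$.

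Let $P'$ be the product of the marginals of $P$. The triangle inequality and data processing give $d_H(P,P')\le2d_H(P,Q)$. Put $\Delta=g-\mathbb Eg$ and $\psi=\langle\Delta,\mathbb E_P[\Delta\mid Y]\rangle$. Then $\mathbb E_P\psi=\mathrm{Var}(\mathbb E[g\mid Y])$ and $\mathbb E_{P'}\psi=0$. Under both laws, $\|\psi\|_{L^2}\le\|\Delta\|_{L^4}^2$. Apply (F4). ∎

*Proof of Theorem 4.3.* Fix a competing rule with $m$ queries and expected reducible variance $R'$. At a time $i$ with $t\le i<t+\ell$, imagine running it on fresh labels, ignoring $\mathcal D_i$. Its transcript $Y$ satisfies $\mathbb E\,\mathrm{Var}(g_x\mid\mathcal D_i,Y)\le R'$. Hence

$$\begin{aligned}R_{t+\ell}(x)\le R_i(x)&\overset{(i)}{\le}R'+C\,\mathbb E\sqrt{m\Gamma_i\;\mathbb E_i|g_x-\mathbb E_ig_x|^4}\\&\overset{(ii)}{\le}R'+C\,\mathbb E\sqrt{m\,\mathbb E_t\Gamma_i\;\mathbb E_t|g_x-\mathbb E_tg_x|^4}\\&\overset{(iii)}{\le}R'+C\,\mathbb E\big[r_t(x)\sqrt{m\,\mathbb E_t\Gamma_i}\big],\end{aligned}$$

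with absolute constants. Here (i) is the law of total variance together with Lemma B.5 for the posterior at time $i$. Step (ii) uses conditional Cauchy–Schwarz and $\mathbb E_t|g_x-\mathbb E_ig_x|^4\le16\,\mathbb E_t|g_x-\mathbb E_tg_x|^4$. Step (iii) is (F3).

Average over $i$, and apply Jensen's inequality and Lemma B.4. Taking the infimum over competing rules proves the first claim. The second follows by iteration. ∎

### B.4 Proofs of Proposition 4.4 and Corollary 4.5

**Lemma B.6.** *Softmax labels satisfy Assumption 4.2, with $\Lambda$ depending only on the $e_y$ and on bounds for the prior means and variances.*

*Proof.* We have $\log p(y\mid u)-\log p(0\mid u)=\langle e_y-e_0,u\rangle$. So there are fixed vectors $d_y$ with $u=\sum_yd_y\log p(y\mid u)$. Put

$$T_{s,j}=-\frac1j\sum_yd_y\,\mathbf 1\{\text{none of the $j$ labels equals }y\}.$$

The series $\log p=-\sum_j(1-p)^j/j$ gives unbiasedness. Since $(1-p)^j\le C(jp)^{-8}$,
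$$\|T_{s,j}\|_{L^4}\le Cj^{-3}\max_y\big(\mathbb E\,p(y\mid f_s)^{-8}\big)^{1/4}.$$
The last factor is bounded because $1/p(y\mid u)\le(q+1)e^{2|u|}$. ∎

*Proof of Proposition 4.4, upper bound.* Let $w$ attain $\Phi_x(n)$. We may assume $w\neq0$. For each $j$, draw $n_j=\lfloor n/(2j^3)\rfloor$ points independently with probabilities $|w_s|/\|w\|_1$, and query each of them $j$ times. This uses at most $n$ labels.

Estimate $\sum_sw_s\mathbb E[T_{s,j}\mid f_s]$ by the average of $\|w\|_1\,\mathrm{sign}(w_s)\,T_{s,j}$ over these draws, or by zero if $n_j=0$. The $L^2$ error is at most

$$\frac{\Lambda\|w\|_1j^{-3}}{\sqrt{\max(n_j,1)}}\le\frac{2\Lambda\|w\|_1j^{-3/2}}{\sqrt n}.$$

Summing over $j$ gives an estimate of $\sum_sw_sf_s$ with $L^2$ error at most $6\Lambda\|w\|_1/\sqrt n$. After adding a constant, it estimates $g_x$ with mean squared error at most $C\Phi_x(n)$. The posterior mean does at least as well.

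*Lower bound.* Write the first coordinates of $f_s$ and $g_x$, after centering, as $\langle\phi_s,\vartheta\rangle$ and $\langle\phi,\vartheta\rangle$ with $\vartheta$ standard Gaussian. Fix a rule with $n$ queries. Put

$$\xi_s=\mathbb EN_s(n)/\rho^2(s),\qquad M=I+\sum_s\xi_s\phi_s\phi_s^\top,\qquad h=M^{-1}\phi.$$

Let $P_\delta$ be the joint law of $\vartheta-\delta h$, the other coordinates of $f_{\mathcal S}$, and the transcript. The chain rule and Assumption 4.1 give
$$\mathrm{KL}(P_0\|P_\delta)\le\tfrac{\delta^2}2\langle h,Mh\rangle=\tfrac{\delta^2}2\langle\phi,h\rangle.$$

Let $R'$ be the mean squared error of the posterior mean of $\langle\phi,\vartheta\rangle$. Under $P_\delta$, this error has mean $-\delta\langle\phi,h\rangle$ and variance $R'$. Applying (F4) and letting $\delta\to0$ gives $R'\ge\frac12\langle\phi,h\rangle$.

Take $w_s=\xi_s\langle\phi_s,h\rangle$, so that $\phi-\sum_sw_s\phi_s=h$. By Cauchy–Schwarz,

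$$\langle\phi,h\rangle=|h|^2+\sum_s\xi_s\langle\phi_s,h\rangle^2\ge|h|^2+\frac{\|w\|_1^2}{\sum_s\xi_s}\ge c\,\Phi_x(n).\qquad∎$$

**Lemma B.7.** *Let $\beta\ge2$ be an integer, let $R_n\ge0$ be nonincreasing, and let $B_n$ be nondecreasing. Suppose $R_1\le B_1$ and $R_{\beta n}\le B_n/n+R_n/(2\beta)$ for all $n$. Then $R_n\le2\beta^2B_n/n$.*

*Proof.* Induction gives $nR_n\le2\beta B_n$ when $n$ is a power of $\beta$. Monotonicity handles the other $n$. ∎

We will use that $\Phi_x(n)$ is nonincreasing, that $n\Phi_x(n)$ is nondecreasing, and that $R_0(x)\le C\Phi_x(1)$. The last bound is the triangle inequality in $L^2$.

*Proof of Corollary 4.5.* These facts and Proposition 4.4 give $\mathrm{OPT}_m(x)\le C\Phi_x(m+1)$ for all $m\ge0$. Apply Theorem 4.3 with $t=\ell=n$ and $m=\lfloor n/(16C_0^2q(1+\gamma_n))\rfloor$. This yields
$$R_{2n}(x)\le C(1+\gamma_n)\Phi_x(n)+R_n(x)/4.$$
Conclude by Lemma B.7 with $\beta=2$. ∎

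### B.5 Proof of Theorem 4.6

Write $\bar R_n$ and $\bar\Phi(n)$ for the maxima over $\mathcal A$. If a batch starts after $t$ labels, let $\Gamma^\ast_t$ be its information per label.

*Step 1: a time of small gain.* Put $\Psi_t=\mathrm I_t(f_{\mathcal A};f_{\mathcal S})$. The vector $f_{\mathcal A}$ equals $(g_x)_{x\in\mathcal A}$ plus an independent Gaussian vector with covariance at least $\lambda I$. The Gaussian maximum-entropy bound therefore gives
$$\mathbb E\Psi_n\le|\mathcal A|\bar R_n/(2\lambda).$$
By the chain rule, $\Psi_t$ is a nonnegative supermartingale. Its conditional expected decrease over a batch of length $b$ starting at $t$ is $b\Gamma_t^\ast$.

For $2n\le i<3n$, let $\tau_i$ be the start of the batch containing label $i+1$. This is a stopping time, because the length of a batch is fixed at its start. The constraint $b\le t+1$ gives $n\le\tau_i\le i$. By optional stopping, $\sum_i\mathbb E\Gamma^\ast_{\tau_i}\le\mathbb E\Psi_n$. So one of these times, $\tau$, satisfies

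$$n\,\mathbb E\Gamma^\ast_\tau\le|\mathcal A|\bar R_n/(2\lambda).\tag{7}$$

*Step 2: small gain implies small variance.* Fix $x\in\mathcal A$ and let $w$ attain $\Phi_x(n)$. Put $\Delta=g_x-\mathbb E_\tau g_x$ and $R=\mathbb E|\Delta|^2$, so that $R\ge R_{3n}(x)$. Evaluate each $T_{s,j}$ on fresh labels. Then

$$R=\mathbb E\Big\langle\Delta,\,g_x-\sum_sw_sf_s\Big\rangle+\sum_sw_s\sum_j\mathbb E\langle\Delta,T_{s,j}\rangle.$$

By Cauchy–Schwarz, the first term and the terms with $j>n$ contribute at most $C\sqrt{R\,\Phi_x(n)}$ in total.

For $j\le n$, we may replace $\Delta$ by $f_x-\mathbb E_\tau f_x$, since $f_x-g_x$ is centered and independent of the labels. Compare the joint law with the one in which $f_{\mathcal A}$ and the $j$ fresh labels are made independent given $\mathcal D_\tau$. Under the second law the inner product has mean zero. The divergence between the two laws is
$$\mathbb E\,\mathrm I_\tau(f_{\mathcal A};y_s^{1:j})\le j\,\mathbb E\Gamma^\ast_\tau.$$
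Under both laws, the inner product has $L^2$ norm at most $\|f_x-\mathbb E_\tau f_x\|_{L^4}\|T_{s,j}\|_{L^4}\le Cj^{-3}$. So (F4) bounds the term by $Cj^{-5/2}\sqrt{\mathbb E\Gamma_\tau^\ast}$.

Sum over $s$ and $j$, and use $\|w\|_1^2\le n\Phi_x(n)$ and (7). This gives

$$R\le C\sqrt{R\,\Phi_x(n)}+C\sqrt{\Phi_x(n)\,|\mathcal A|\bar R_n/\lambda}.$$

By Young's inequality,
$$\bar R_{3n}\le C(1+|\mathcal A|/\lambda)\bar\Phi(n)+\bar R_n/6.$$
Lemma B.7 with $\beta=3$ proves the bound. If $T_{s,j}=0$ for $j\ge2$, the argument uses only batches of length one, so it applies to ITL. ∎
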